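# Pickup Pay and Price Cycles in Ridesharing Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Ma and Wierman showed that ridesharing drivers can sustain price cycles by logging off together, and that a price floor rules out the cycles generated by threshold strategies. Working in their deterministic fluid model, we ask what rules out *all* cycles. Price floors do not. What matters is the longest pickup time that a driver can be left to bear unpaid. Suppose it exceeds a driver's total unpaid time at the social optimum, waiting plus picking up. Then every memoryless, rate-limited pricing policy that stabilizes the optimum for non-strategic drivers has an equilibrium with endlessly recurring log-offs. Otherwise, under the original pricing policy, every equilibrium converges to the optimum, provided that drivers who would strictly gain from a trip stay online. In particular, a long-pickup fee that is never paid at the optimum eliminates all cycles.

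## 1 Introduction

Surge prices respond to the number of drivers a platform can see, and drivers can hide. Yu, Ma and Wierman (2023), henceforth YMW, model drivers who go offline when the price drops to one threshold and return when it climbs to another. They show that the resulting price cycles can be Nash equilibria, and that a suitable price floor removes them. They note that this guarantee is limited to threshold strategies.

A collective log-off is self-enforcing for a physical reason. A driver who stays online alone is sent on very long pickups at her own expense. This suggests looking at how pickups are paid, a lever that platforms already use: Uber introduced a fee for long pickups in 2017 (Price, 2017). We ask:

1. *Do price floors prevent cycles when drivers may use arbitrary strategies?*
2. *Can a different pricing policy prevent them?*
3. *How much of the pickup must be paid for cycles to disappear, and where does the market go instead?*

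### 1.1 Contributions

**The Model.** We keep the continuous-time, non-atomic model of YMW and add a pickup fee. Let $K$ be the longest unpaid pickup time that the fee leaves to a driver. Without a fee, $K=\infty$. Let $K^*$ be a driver's expected wait for a dispatch plus her unpaid pickup time at the socially optimal steady state (SOSS). We allow arbitrary deterministic time paths of online supply, including partial withholding and arbitrarily fast switching. We assume that a driver who would strictly gain from a dispatch is online.

**Main Results.** Without a fee, every floor in the range recommended by YMW admits cycles, with arbitrarily many drivers waiting (Theorem 3.1). Drivers only need to linger at the floor before logging off.

Whenever $K>K^*$, the problem is not confined to floors. Every memoryless, rate-limited policy that stabilizes the SOSS for non-strategic drivers has an equilibrium that never converges (Theorem 3.2).

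Our main result is the converse (Theorem 4.1). If $K\le K^*$, then under the pricing policy of YMW, with or without a floor, *every* equilibrium converges to the SOSS. Convergence takes finite time if $K<K^*$. We also prove that equilibria exist, allowing fast switching, from every initial state at which the pool of drivers cannot run empty.

The threshold is therefore exact, and it depends on neither the distribution of rider values nor the rate limits. It gives a simple rule: *pay for the part of a pickup that exceeds the normal pickup time plus the normal wait for a dispatch.* This fee costs nothing at the SOSS.

### 1.2 Related Work

The closest work is YMW, from which we take the model, the SOSS, the pricing policy and the differential equation for continuation payoffs. To our knowledge, their price floor is the only remedy previously analyzed in this model. Schröder et al. (2020) document and model supply shortages induced by surge pricing. Tripathy et al. (2023) and Bai et al. (2023) study collusive log-offs in stylized games, and the former propose bonuses and freeze periods as remedies. Fielbaum et al. (2024) study pay for idle time in a steady-state model.

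Ma et al. (2022) and Cashore et al. (2022) design dynamic prices that align drivers' incentives on networks. Their models have neither rate limits on prices nor pickup times that depend on online supply. That dependence is central to Castillo et al. (2017).

Two ideas come from outside ridesharing. Diamond and Fudenberg (1989) show that thick-market externalities can support cycles under perfect foresight. Dybvig and Spatt (1983) remove coordination failures by insuring participants against low participation, at no cost in equilibrium; see also the insulating tariffs of Weyl (2010). A long-pickup fee is insurance of this kind. Our contribution is to find exactly how much insurance is needed in this dynamic game, where withholding also moves future prices, and to prove global convergence.

## 2 Model & Preliminaries

Drivers arrive at rate $\lambda$ and riders at rate $\lambda_r>\lambda$. Their costs of time are $c>0$ and $c_r\ge0$. At time $t$, the price is $p(t)$ and there are $N(t)$ drivers in the region, of whom $n(t)$ are online. A pickup takes time $\eta(n)=\tau n^{-\alpha}$, where $\tau,\alpha>0$.

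Riders who face a total cost $v$ request trips at rate $D(v)=\lambda_r\Pr[V\ge v]$, where $V$ is a rider's value. We assume that $D$ is Lipschitz and that $D(v^*)=\lambda$ for exactly one $v^*$.

### 2.1 Pickup Pay and Steady States

A *pickup fee* is described by the *unpaid pickup time* $e(n)\in[0,\eta(n)]$. A dispatched driver receives $p+c(\eta(n)-e(n))$, so her net payoff is $p-ce(n)$. We assume that $e$ is continuous and piecewise $C^1$, and that $e$ and $\eta-e$ are both nonincreasing. Put
$$K=e(0):=\lim_{n\downarrow0}e(n).$$
The model of YMW has $e=\eta$. Reimbursing any fixed fraction below 100% of the pickup cost still leaves $K=\infty$. The *long-pickup fee* is $e=\min\{\eta,K\}$.

The rider pays a fixed share $\beta\in[0,1]$ of the fee, and the platform pays the rest. Demand is therefore
$$Q(p,n)=D(p+r(n)),\qquad r(n)=c_r\eta(n)+\beta c\,(\eta(n)-e(n)),$$
extended to $n=0$ by continuity. It is nonincreasing in $p$ and nondecreasing in $n$.

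The fee is a transfer, so the optimal number of drivers $n^*$ is that of YMW. It solves $(c+c_r)|\eta'(n^*)|=c/\lambda$. The SOSS price is $p^*=v^*-r(n^*)$, and a driver's continuation payoff there is $u^*=p^*-cK^*$, where
$$K^*=k(n^*),\qquad k(N):=e(N)+N/\lambda .$$
Since $|\eta'|$ is strictly decreasing, $|e'|\le|\eta'|$ and $|r'|\le(c+c_r)|\eta'|$, we have
$$|r'(N)|\le c/\lambda\quad\text{and}\quad k'(N)>0\qquad\text{for }N>n^*. \tag{1}$$

**Example 2.1.** Our running example is that of YMW: $\lambda=1$, $\lambda_r=5$, $V\sim\mathrm{Unif}[0,1]$, $c=0.03$, $c_r=0$, $\alpha=1/2$ and $\tau=3\sqrt3/4$. The price may rise or fall at rate at most $0.1$. Without a fee, $(p^*,n^*)=(0.8,0.75)$, $\eta(n^*)=1.5$ and $K^*=2.25$.

### 2.2 Platform Pricing

Prices are rate-limited: $-\ell_-\le\dot p\le\ell_+$, with $\ell_\pm>0$. The policy of YMW is given by a *switching curve* $n=S(p)$, defined by $S(p^*)=n^*$ and
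$$\ell_+S'=\lambda-Q(p,S)\ \ \text{for }p<p^*,\qquad -\ell_-S'=\lambda-Q(p,S)\ \ \text{for }p>p^*. \tag{2}$$
The function $S$ is strictly decreasing, tends to $\infty$ as $p\to-\infty$, and reaches $0$ at a finite price $p_{\max}$. Beyond that price we set $S(p)=p_{\max}-p$.

Fix a floor $p_f\in[-\infty,p^*)$, where $-\infty$ means no floor. Initial prices are at least $p_f$. The *switching policy* sets
$$\dot p=\ell_+\ \text{ if }n<S(p)\text{ or }p<p_f,\qquad \dot p=-\ell_-\ \text{ if }n>S(p)\text{ and }p>p_f .$$
On the common boundary of these two regions we allow any rate in $[-\ell_-,\ell_+]$, as is usual for discontinuous feedback (Filippov, 1988).

Call a time interval *compliant* if all drivers are online during it. The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *Under the switching policy, the compliant trajectory of $(p,N)$ is unique. The price first moves at full speed toward the curve $N=S(p)$, and waits at the floor if it gets there first. The state then follows the curve to the SOSS and stays there. The time to reach the SOSS is bounded on compact sets of initial states, and tends to zero as the initial state tends to the SOSS.*

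**Lemma 2.3.** *Under the switching policy, whatever drivers do, $p(t)\le\max\{p(0),p_{\max}\}$. Moreover, the state enters*
$$R=\{(p,N):p\ge p_f,\ N\ge S(p),\ N\ge n^*\}$$
*in finite time and never leaves it.*

### 2.3 Driver Equilibria

Let $u(t)$ be the continuation payoff of a waiting driver, and define
$$s=(p-u)/c .$$
This is the longest unpaid pickup that she is willing to accept. At the SOSS, $s=K^*$. Writing $q$ for the dispatch rate, three *modes* are consistent with drivers' incentives:

- *All online:* $n=N$ and $q=Q(p,N)$. This is allowed if $s\ge e(N)$.
- *Blackout:* $n=0$ and $q=0$. This is allowed if $s\le K$.
- *Partial withholding:* $0\le n\le N$ and $q=Q(p,n)$. This is allowed if $s=e(n)$. Here $n=0$ stands for a vanishing mass of online drivers.

**If $s>K$, only the first mode is allowed.** The condition on blackouts says that a driver who would strictly gain from a dispatch does not stay offline. It is vacuous when $K=\infty$, and it follows from best response whenever a lone online driver would receive requests. Otherwise it is a tie-breaking assumption, justified by the fact that being online is free.

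In each mode, $\dot p$ is given by the pricing policy at $(p,n)$, and
$$\dot N=\lambda-q,\qquad \dot u=c-c\,\frac qN\,(s-e(n)), \tag{3}$$
where the last term is zero in a blackout.

**Definition 2.4.** A *path* is a locally Lipschitz function $(p,N,u)$ with $N>0$ whose velocity lies, at almost every time, in the convex hull of the velocities of the allowed modes. It is *pure* if it uses one mode at a time. An *equilibrium* is a path on $[0,\infty)$ along which $u$ is the expected payoff of a driver who is dispatched at the population rate $q/N$. A *cycle* is a nonconstant periodic equilibrium.

Convex combinations represent arbitrarily fast switching between modes, and along any path we write $q=\lambda-\dot N$. The stable price cycles of YMW are pure cycles. The following verification lemma is also proved in Appendix A.

**Lemma 2.5.** *A path on $[0,\infty)$ with $p$ and $u$ bounded is an equilibrium, and no individual strategy earns more than $u$ along it.*

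## 3 Existence of Price Cycles

YMW show that no threshold strategy forms a stable cycle if
$$p_f<p^*\qquad\text{and}\qquad D(p_f)<\lambda\,(1+\ell_-/\ell_+). \tag{4}$$
Under (4), the drivers who accumulate during a blackout cannot all be dispatched while the price falls. However, they can be dispatched while the price rests at the floor.

**Theorem 3.1.** *Suppose there is no fee and the platform uses the switching policy with a floor satisfying (4). For every $\bar p\in(p_f,p_{\max})$ and every sufficiently large $m$, there is a pure cycle whose price ranges over $[p_f,\bar p]$ and in which at least $m$ drivers are always waiting.*

*Proof.* Let $\Delta=\bar p-p_f$, and take $m$ so large that
$$m>S(p_f),\qquad \frac{m}{D(p_f)}\ge\frac\Delta c+\eta(m). \tag{5}$$
Start from price $p_f$ with $N_0=m+D(p_f)\Delta/\ell_-$ drivers. They stay offline until the price reaches $\bar p$, and then all go online. Since $q\le D(p_f)$, we have $N\ge m>S(p_f)$ for the next $\Delta/\ell_-$ units of time, so the price falls back to the floor.

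By then, $\lambda\Delta(1/\ell_++1/\ell_-)$ drivers have arrived and at most $D(p_f)\Delta/\ell_-$ have been dispatched. By (4), $N>N_0$. The drivers remain online at the floor, where $\dot N\le\lambda-Q(p_f,n^*)<0$, until $N=N_0$. Then they repeat.

The resulting continuation payoff $u$ is finite and periodic, and it solves (3). A driver is dispatched at rate at most $D(p_f)/m$, so $u\le\bar p-cm/D(p_f)$. By (5), $s\ge\eta(m)\ge\eta(N)$ at all times, so the all-online mode is allowed. Blackouts are allowed because $K=\infty$. ∎

These drivers need only the price and a clock to coordinate.

**Example 2.1 (continued).** Condition (4) holds for floors in $(0.6,0.8)$. Take $p_f=0.7$ and $\bar p=0.9$, and start with $11$ drivers. They stay offline for 2 units of time, the price falls for 2, and they work at the floor for 4. The pool never drops below $11$, and (5) holds with $m=11$, so this is a cycle. No driver is online a quarter of the time. Welfare per unit of time is about $0.48$, against $0.83$ at the SOSS.

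Changing the pricing policy does not remove the problem. Call a policy *stabilizing* if:

- it chooses $\dot p\in[-\ell_-,\ell_+]$ based on the current $(p,n,N)$ only, and its trajectories exist; and
- the SOSS is Lyapunov stable and locally attracting when all drivers stay online.

Such a policy may use floors, caps and the number of offline drivers. The switching policy is stabilizing by Lemma 2.2.

**Theorem 3.2.** *Suppose $K>K^*$. Every stabilizing policy has a pure equilibrium that starts at the SOSS, contains infinitely many blackouts, and does not converge. Under the switching policy, with any floor, this equilibrium can be taken to be a cycle.*

*Proof.* Put $\rho=Q(p,N)/N$ and $g=c-\rho\,(p-ce(N)-u^*)$. At the SOSS, $\rho=\lambda/n^*$ and $g=0$. Given $\delta>0$, choose a neighborhood $U$ of the SOSS on which $\rho\ge\rho_0:=\lambda/(2n^*)$ and on which $|g|$, $|p-p^*|$ and $|e(N)-e(n^*)|$ are at most $\delta$.

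Choose a ball $B\subset U$ around the SOSS from which compliant trajectories stay in $U$ and converge. Let $B'$ be the ball of half the radius. Choose $\varepsilon\in(0,\delta]$ so that a blackout of length $\varepsilon$ that begins in $B'$ stays in $B$.

Starting at the SOSS, alternate blackouts of length $\varepsilon$ with compliant phases that last at least one unit of time and end in $B'$. The state stays in $U$. It does not converge, since each blackout raises $N$ by $\lambda\varepsilon$.

By (3), $w=u-u^*$ must satisfy $\dot w=\rho w+g$ in compliant phases. The same equation holds in blackouts if we set $\rho=0$ and $g=c$ there. Its unique bounded solution is
$$w(t)=-\int_t^\infty \exp\Big(-\int_t^{t'}\rho\Big)\,g(t')\,dt',\qquad\text{with}\qquad |w|\le\frac{\delta}{\rho_0}+\frac{c\varepsilon}{1-\exp(-\rho_0)} .$$
Hence $s=K^*+O(\delta)$ uniformly in time. Since $e(n^*)<K^*<K$, for small $\delta$ we have $e(N)<s<K$ throughout. Both modes are therefore allowed, and Lemma 2.5 applies.

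Under the switching policy, let each compliant phase last until the state is back at the SOSS. The path is then periodic. ∎

## 4 Avoiding Price Cycles

Theorem 3.2 uses only small disturbances of the SOSS. Our main result is that once these are ruled out, all other recurrent behavior is ruled out too.

**Theorem 4.1.** *Suppose $K\le K^*$ and the platform uses the switching policy, with any floor $p_f\in[-\infty,p^*)$.*

*(a) Every equilibrium converges to $(p^*,n^*,u^*)$. In particular, there are no cycles.*

*(b) If $K<K^*$, every equilibrium reaches the SOSS in finite time, and all drivers are online from then on.*

*(c) An equilibrium that starts at the SOSS stays there.*

*(d) An equilibrium exists from every initial state with $N\ge S(p)$. If $r(0+)=\infty$, one exists from every initial state.*

The condition in (d) prevents the pool of drivers from running empty. We have $r(0+)=\infty$ whenever $c_r>0$ or $\beta>0$.

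Theorems 3.2 and 4.1 show that the switching policy has a cycle if and only if $K>K^*$, and that no stabilizing policy has a better threshold for convergence.

A long-pickup fee with $K\ge\eta(n^*)$ is not paid at the SOSS. Under the switching policy, it eliminates all cycles exactly when
$$K\ \le\ \eta(n^*)+\frac{n^*}{\lambda}\ =\ \eta(n^*)\Big(1+\alpha\,\frac{c+c_r}{c}\Big).$$
Both terms of the sum are observable in normal operation. When $\alpha=1/2$ and $c_r=c$, the fee can start at twice the normal pickup time.

**Example 2.1 (continued).** A long-pickup fee with $K\in[1.5,\,2.25]$ is free at the SOSS and eliminates every cycle. With $K>2.25$, cycles exist under every floor. In the example with realistic parameters in the appendix of YMW, the normal pickup takes 7.6 minutes and the threshold is 10.2 minutes.

The rest of this section proves (a)–(c) under the hypotheses of the theorem. Part (d) is proved in Appendix B. The plan is to show that, once drivers have withheld supply in $R$, their continuation payoff net of the queueing cost $cN/\lambda$ can never decrease. Define
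$$z=\frac uc-\frac N\lambda,\qquad y=s-k(N),\qquad \phi=\frac{\dot p}{c}+\frac{q-\lambda}{\lambda}.$$

In every mode, $q\,(s-e(n))\le q\,(s-e(N))$, because $e$ is nonincreasing. So (3) gives
$$\dot z\ \ge\ -\frac qN\,y . \tag{6}$$
This inequality is linear in the velocity, so it holds almost everywhere along every path. On compliant intervals, (3) also gives
$$\dot s=\phi+\frac qN\,y,\qquad \dot y=\phi+k'(N)(q-\lambda)+\frac qN\,y . \tag{7}$$

By (6), it suffices for the plan to show that $y\le0$. The first step uses the optimality of $n^*$, through (1).

**Lemma 4.2.** *A compliant interval in $R$ splits into an initial part, on which $\phi<0$, and a final part, on which $\phi\ge0$ and $q\ge\lambda$. Either part may be empty.*

*Proof.* By Lemma 2.2, the price first falls at rate $\ell_-$, possibly for zero time. After that, the state is at the floor, on the curve with $p<p^*$, or at the SOSS. In all three cases $\dot p\ge0$ and $q\ge\lambda$, so $\phi\ge0$.

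While the price falls, $\phi=(q-\hat q)/\lambda$, where $\hat q=\lambda(1+\ell_-/c)$. By (1), the riders' total cost $v=p+r(N)$ satisfies
$$\dot v=-\ell_-+|r'(N)|\,(q-\lambda)\le-\ell_-+\frac c\lambda\,(q-\lambda)^+ ,$$
which is negative whenever $q<\hat q$. Thus $q=D(v)$ is nondecreasing while it is below $\hat q$. Once it is at least $\hat q$, it remains so for as long as the price falls. ∎

On a compliant interval at the SOSS, (7) reads $\dot s=(\lambda/n^*)(s-K^*)$. Call a path *runaway* if it eventually sits at the SOSS with $s>K^*$, so that $u\to-\infty$. An equilibrium is not runaway, because the true payoff in that situation is $u^*$.

**Lemma 4.3.** *Suppose a path on $[0,\infty)$ is not runaway, its state is in $R$ at time $t_0$, and $s(t_0)\le K^*$. Then $y(t)\le0$ for all $t\ge t_0$.*

*Proof.* The state stays in $R$, where $k(N)\ge K^*$. Suppose $y(t_1)>0$ for some $t_1>t_0$. Then $s(t_1)>K^*$. Let $(a,b)$ be the maximal open interval containing $t_1$ on which $s>K^*$. Then $a\ge t_0$ and $s(a)=K^*$. The interval is compliant, because $K\le K^*$.

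Suppose the initial part in Lemma 4.2 has positive length. On that part, (7) gives
$$\frac{d}{dt}(s-K^*)\le\frac qN\,y\le\frac qN\,(s-K^*).$$
Since $s(a)=K^*$, Grönwall's inequality gives $s\le K^*$ there, a contradiction. Hence $\phi\ge0$ and $q\ge\lambda$ almost everywhere on $(a,b)$.

By (1) and (7), $\dot y\ge(q/N)\,y$ on $(a,b)$. Therefore $y\ge y(t_1)$, and so $s\ge K^*+y(t_1)$, on $[t_1,b)$. This forces $b=\infty$. By Lemma 2.2 the path is runaway, a contradiction. ∎

Next we identify the paths along which $z$ makes no progress.

**Lemma 4.4.** *Suppose a bounded path is defined for all $t\in\mathbb R$, stays in $R$, and has $y\le0$ and $z$ constant. Then it is identically $(p^*,n^*,u^*)$.*

*Proof.* By (6), $qy=0$ almost everywhere.

*Step 1: $y\equiv0$.* Let $(a,b)$ be a component of $\{y<0\}$. On it, $q=0$ and $\dot N=\lambda$. The component is therefore bounded, and $N(b)>n^*$. Since $y(b)=0$, we get $s(b)=k(N(b))>K^*\ge K$. So the path is compliant just before $b$. There $q<\lambda$, so $\phi<0$ by Lemma 4.2, and $\dot y<0$ by (7). This is impossible, since $y<0=y(b)$ just before $b$.

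*Step 2: $N\equiv n^*$.* Let $I$ be a component of $\{N>n^*\}$. On $I$ we have $s=k(N)>K$, so $I$ is compliant, and (7) gives
$$\phi+k'(N)(q-\lambda)=0\quad\text{almost everywhere on }I.$$
At the floor and on the curve, $\dot p\ge0$ and $q>\lambda$, so the left side would be positive. Hence $\dot p=-\ell_-$ almost everywhere on $I$, and $I$ is bounded. Given this, $q\le\lambda$ would make the left side negative. So $N$ is strictly decreasing on $I$. But $N=n^*$ at the left endpoint of $I$, a contradiction.

*Step 3.* Now $\lambda=q\le Q(p,n^*)$, so $p\le p^*$. Membership in $R$ gives $n^*\ge S(p)$, so $p\ge p^*$. Finally, $y=0$ gives $u=u^*$. ∎

*Proof of Theorem 4.1(a)–(c).* For (a), we use only two properties of an equilibrium. It is not runaway, and $u$ is bounded above, because prices are.

By Lemma 2.3, the state enters $R$. If $s>K^*$ from then on, the path is compliant and hence runaway. So there is a time $t_0$ as in Lemma 4.3. After $t_0$ we have $y\le0$, and $z$ is nondecreasing by (6).

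Since $u$ is bounded above, $z$ converges and $N=\lambda(u/c-z)$ is bounded. It follows that $u$ is bounded. So is $p$, because $p\ge S^{-1}(N)$. The velocity is then bounded as well.

Take any sequence $t_j\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of the translates $(p,N,u)(t_j+\cdot)$ converges locally uniformly on $\mathbb R$. The limit is a path, by fact (F2) in Appendix B. It is bounded, stays in $R$, and has $y\le0$ and $z$ constant. By Lemma 4.4, it is $(p^*,n^*,u^*)$. This is LaSalle's invariance argument, and it proves (a).

For (b), part (a) gives $s\to K^*>K$. The path is therefore eventually compliant, and Lemma 2.2 applies.

For (c), let $t_0$ be the first time at which $s\le K^*$. The path is compliant before $t_0$, so the state is still the SOSS at $t_0$. Hence $z(t_0)\ge z^*:=u^*/c-n^*/\lambda$. After $t_0$, $z$ is nondecreasing with limit $z^*$. Thus $z\equiv z^*$ after $t_0$, and $u(t_0)=u^*$. Extend this part of the path to $(-\infty,t_0]$ by the constant $(p^*,n^*,u^*)$, and apply Lemma 4.4. ∎

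Drivers may still withhold supply for a while, for instance when the platform is clearing a glut at low prices. The proof shows where this can happen. Withholding in $R$ requires $s\le K$, which implies $z\le z^*$ by Lemma 4.3. Together these give
$$\frac{N-n^*}{\lambda}+\frac{p^*-p}{c}\ \ge\ K^*-K .$$
A more generous fee thus confines withholding to deeper gluts.

## 5 Discussion & Concluding Remarks

In this model, whether cycles exist under the switching policy is decided by the pickup fee, whatever the floor and the rate limits. A floor changes which cycles occur. Capping unpaid pickup time at $K^*$ removes them all and leaves the SOSS as the only long-run outcome.

Our results have limits. The cycles constructed in Theorem 3.2 may be small when $K$ is close to $K^*$. That theorem also does not cover policies that remember and punish past log-offs. Theorem 4.1 concerns deterministic aggregate behavior and drivers with a common cost of time. It would be interesting to know whether the threshold survives public randomization, and what replaces it when drivers differ or can move between regions.

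## A Proofs of Lemmas 2.2, 2.3 and 2.5

Let $h=N-S(p)$. Whatever drivers do, $q\le Q(p,N)$.

*Proof of Lemma 2.3.* The price rises below $p_f$ and falls above $p_{\max}$, which gives the bounds on $p$.

If $h<0$, then $n<S(p)$ in every mode, so $\dot p=\ell_+$ and
$$\dot h\ge\lambda-Q(p,N)-\ell_+S'(p).$$
For $p\le p^*$, the right side equals $Q(p,S(p))-Q(p,N)\ge0$, by (2). For $p>p^*$ it is positive, because $N<n^*$ and $S'<0$. So $h$ cannot pass from nonnegative to negative values. It becomes nonnegative before the rising price reaches $p_{\max}$.

Now suppose $h\ge0$ and $N<n^*$. Then $p\ge\pi:=S^{-1}(N)>p^*$, so
$$\dot N\ge\lambda-Q(\pi,N)=-\ell_-S'(\pi)>0 .$$
Hence $\dot\pi\le-\ell_-$. Thus $N$ reaches $n^*$ in finite time and cannot fall below it afterwards. ∎

*Proof of Lemma 2.2.* Off the curve, $\dot p=\ell_+$ if $h<0$, and $\dot p=-\ell_-$ if $h>0$ and $p>p_f$. If $h>0$ and $p=p_f$, the price can move neither up nor down. In each case $N$ solves a locally Lipschitz differential equation, so the motion is unique.

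The state cannot leave the curve. We showed above that $\dot h\ge0$ when $h<0$. Suppose $h>0$. For $p\le p^*$, we have $\dot N\le0$ and $\dot p\le0$, so $\dot h\le0$. For $p^*<p<p_{\max}$, (2) gives $\dot h=Q(p,S(p))-Q(p,N)\le0$.

On the curve, $\dot h=0$ and (2) force $\dot p=\ell_+$ for $p<p^*$ and $\dot p=-\ell_-$ for $p>p^*$. So the state moves to the SOSS and stays there.

It remains to bound the time needed to reach the curve.

- *From above.* Unless the curve is met earlier, the price is at most $p^*$ within time $(p-p^*)^+/\ell_-$. At that point the pool is at most $N_1=N+\lambda(p-p^*)^+/\ell_-$, and afterwards it is nonincreasing. So the state meets the curve at a price of at least $S^{-1}(N_1)$, unless it reaches the floor first. At the floor, the pool shrinks at rate at least $Q(p_f,n^*)-\lambda>0$.
- *From below.* The curve is met before the price reaches $p_{\max}$. Moreover, unless it is met earlier, the price is at least $p^*$ within time $(p^*-p)^+/\ell_+$. At that point the pool is at least $N_2=N-\lambda_r(p^*-p)^+/\ell_+$, and afterwards it is nondecreasing. So the state meets the curve at a price of at most $\max\{p^*,S^{-1}(N_2)\}$.

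These bounds are uniform on compact sets. As the initial state tends to the SOSS, $S^{-1}(N_1)$ and $S^{-1}(N_2)$ tend to $p^*$, so the total time tends to zero. ∎

*Proof of Lemma 2.5.* Consider a driver present at time $0$; other starting times are identical. Suppose she is dispatched at rate $\theta(t)$, and let $\Psi(t)$ be the probability that she is still waiting at time $t$. Put
$$J(t)=\Psi(t)\,(u(t)-ct)+\int_0^t\Psi\theta\,\big(p-ce(n)-ct'\big)\,dt' .$$
In each mode, (3) gives $\dot J=c\Psi\,(\theta-q/N)(s-e(n))$. This vanishes for $\theta=q/N$. It is nonpositive for every strategy: if $s>e(n)$, then everyone is online and $\theta\le q/N$, and if $s<e(n)$, then $q=0$. Both statements persist under convex combinations of modes.

For $\theta=q/N$, the identity $J\equiv u(0)$ and the bounds on $p$ and $u$ show that the expected wait is finite. Any strategy with a finite expected wait has $t\Psi(t)\to0$, so $J(t)$ tends to its payoff. Any other strategy earns $-\infty$. ∎

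## B Proof of Theorem 4.1(d)

We use the following standard facts (Aubin and Cellina, 1984, Chapter 2; Filippov, 1988, Chapter 2). Consider a differential inclusion on an open subset of $\mathbb R^d$ whose right side is locally bounded, has a closed graph, and has nonempty compact convex values.

- **(F1)** Solutions exist from every point and can be continued until they leave every compact subset of the domain.
- **(F2)** A locally uniform limit of solutions that lies in the domain is a solution.
- **(F3)** If all solutions from a compact connected set remain in a compact subset of the domain on $[0,T]$, then their values at time $T$ form a connected set.

These facts apply to paths on the domain $\{N>0\}$ when $K<\infty$. Some mode is always allowed, since either $s\ge e(N)$ or $s<e(N)\le K$. The conditions defining the modes are closed, $Q$ and $e$ are continuous up to $n=0$, and the switching policy has a closed graph.

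Fix an initial state as in (d), and let $P=\max\{p(0),p_{\max}\}$. On each bounded time interval, $N$ is bounded away from zero, uniformly over paths:

- If $N(0)\ge S(p(0))$, the proof of Lemma 2.3 gives $N\ge\min\{N(0),n^*\}$.
- If $r(0+)=\infty$, then $Q(p,N)<\lambda$ for small $N$, uniformly over bounded $p$.

Also, $\dot p$ and $\dot N$ are bounded, and $\dot u$ grows at most linearly in $u$. So all paths extend to $[0,\infty)$, and (F3) applies to every compact interval of values $u(0)$.

*Finite horizons.* We always have $\dot u\le c$. If $u>P$, then only a blackout is allowed, so $\dot u=c$. Hence $u(T)>u^*$ when $u(0)>P$, and $u(T)<u^*$ when $u(0)<u^*-cT$. By (F3), for each $T$ there is a path with $u(T)=u^*$. Call its payoff component $u_T$. It satisfies $u_T\le P$ on $[0,T]$.

*Claim.* For each compact set $X$ of states there is an $M$ with the following property. If a path has $(p,N)(t)\in X$ and $u(t)\le-M$, then $u<u^*$ at all later times.

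To see this, let $T_X$ be the time bound for $X$ from Lemma 2.2. Since $\dot u\le c$ and $\dot p\ge-\ell_-$, for large $M$ we have $u<u^*$ and $s>K^*$ throughout $[t,t+T_X]$. This interval is compliant, so the state is the SOSS at its end. From then on, $\dot s=(\lambda/n^*)(s-K^*)>0$, and $u$ stays below $u^*$. This proves the claim.

*Passing to the limit.* By the claim, $u_T(0)$ is bounded below uniformly in $T$. Along a sequence $T\to\infty$, these paths therefore converge locally uniformly. By (F2), the limit is a path, and it satisfies $u\le P$.

The limit is not runaway. Otherwise, take $X$ to be a compact neighborhood of the SOSS. At some time $t$, the limit would be at the SOSS with $u(t)<-M-1$. For large $T$ in the sequence, the claim would then contradict $u_T(T)=u^*$.

The proof of part (a) used only that the path is not runaway and that $u$ is bounded above. So the limit converges, and in particular it is bounded. By Lemma 2.5, it is an equilibrium. ∎
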